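# Root-n classification of elliptic populations using projection depth

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the Bayes risk can be approached when the competing populations are elliptically symmetric with unknown radial profiles. The profiles are assumed to be piecewise monotone and to lie under a polynomially decaying envelope. No continuity or margin condition is imposed. If the scatter matrices are not proportional, a classifier combining projection depth with isotonic density estimation has excess risk of order $n^{-1/2}$, although a monotone density can only be estimated at the rate $n^{-1/3}$. We obtain the minimax rate as a function of the separation in shape, the separation in location, the tail index and the amount of contamination. One classifier attains all these rates, and it is Bayes risk consistent for arbitrary elliptic densities.

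**Keywords** Bayes risk · Contamination · Data depth · Elliptic symmetry · Grenander estimator · Minimax rate

## 1 Introduction

Data depth reduces a multivariate observation to one number for each competing class. For elliptic populations, these numbers determine the Bayes classifier (Ghosh and Chaudhuri 2005). The projection depth (PD) of $\mathbf x$ with respect to a distribution $F$ is $\{1+O(\mathbf x,F)\}^{-1}$, where

$$O(\mathbf x,F)=\sup_{\|\mathbf u\|=1}\frac{|\mathbf u'\mathbf x-m_F(\mathbf u)|}{\sigma_F(\mathbf u)}.$$

Here $m_F(\mathbf u)$ and $\sigma_F(\mathbf u)$ are the median and the median absolute deviation (MAD) of $\mathbf u'\mathbf X$ (see Zuo 2003). Dutta and Ghosh (2012) built a classifier from kernel estimates of the densities of PD. Their Theorem 2 states that its error rate converges to the Bayes risk. It assumes positive elliptic densities, a continuously distributed likelihood ratio, and bandwidths with $h\to0$ and $nh^4\to\infty$. It gives no rate and does not cover contaminated samples.

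Consistency has since been proved for the DD-classifier (Li et al. 2012) and, without ellipticity, for depth-based nearest neighbor rules (Paindaveine and Van Bever 2015). Ghosh et al. (2025) fitted additive logistic models to Mahalanobis distances. For a sieve version of that model, Zabolotnii (2026) proved root-$n$ convergence of the coefficients at a fixed sieve size, and Bayes optimality in an iterated limit. Feng and Zhuang (2026) studied the related clustering problem with a common profile and a common scatter matrix.

Rates for the excess risk can be deduced from those for elliptic density estimation (see, e.g., Liebscher 2005; Battey and Linton 2014; Xu and Samworth 2021). These are nonparametric rates. For bounded monotone densities on an interval, the best $L_1$ rate is $n^{-1/3}$ (Birgé 1987). In many function classes, classification is as hard as estimation (Yang 1999), and faster rates are usually obtained by assuming a margin condition (Audibert and Tsybakov 2007).

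We show that elliptic populations behave differently. When their contours differ in shape, the excess over the Bayes risk can be made $O(n^{-1/2})$, uniformly over an infinite-dimensional class of profiles and without a margin condition. We know of no earlier result of this kind. Section 2 describes the classifier and gives a finite sample bound for every configuration of the contours. Section 3 shows that the bound is optimal. Section 4 makes the classifier adaptive, and proves its consistency without the two distributional assumptions of Dutta and Ghosh and under the weaker bandwidth condition $nh\to\infty$. Proofs are given in the Appendix.

## 2 Isotonic projection depth classifier

Consider $J$ elliptic distributions $F_1,\ldots,F_J$ on $\mathbb R^d$, $d\ge2$, with densities $f_j$, centers $\boldsymbol\mu_j$ and known priors $\pi_j>0$. Scale the scatter matrices so that $\sigma^2_{F_j}(\mathbf u)=\mathbf u'\boldsymbol\Sigma_j\mathbf u$. Then $O_j(\mathbf x)=O(\mathbf x,F_j)$ equals $\{(\mathbf x-\boldsymbol\mu_j)'\boldsymbol\Sigma_j^{-1}(\mathbf x-\boldsymbol\mu_j)\}^{1/2}$ (cf. Dutta and Ghosh 2012, Lemma 1). We can therefore write

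$$f_j(\mathbf x)=g_j\{O_j(\mathbf x)^d\}/V_j,\qquad V_j=\operatorname{vol}\{O_j\le1\}.$$

The *profile* $g_j$ is the density of $O_j(\mathbf X)^d$ under $F_j$.

The training samples are independent. The $j$th consists of $n_j\ge n\ge4$ independent observations from a distribution $P_j$ satisfying

$$\sup_A|P_j(A)-F_j(A)|\le\varepsilon .$$

This includes Huber's model $P_j=(1-\varepsilon)F_j+\varepsilon Q_j$ with arbitrary $Q_j$. The error rate of a classifier $D$ is $\Delta(D)=\sum_j\pi_jF_j\{D\ne j\}$, and $\Delta_B$ denotes the Bayes risk.

A *pattern* is a division of $(0,\infty)$ into finitely many open intervals, called pieces, and their end points. Each piece is marked as nonincreasing or nondecreasing, and the unbounded piece is nonincreasing. Given a pattern, we define the isotonic fit $\Pi G$ of a finite measure $G$ piece by piece. On a nonincreasing piece, it is the estimator of Grenander (1956),

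$$(\Pi G)(v)=\inf_{s<v}\ \sup_{t>v}\ \frac{G((s,t))}{t-s},\tag{1}$$

where $s$ and $t$ range over the closure of the piece. Almost everywhere, this is the slope of the least concave majorant of the distribution function of $G$ restricted to the piece (see Robertson et al. 1988). On a nondecreasing piece, we use the reflected formula. At end points, the fit is zero.

Fix an integer $k\ge1$, and split each training sample into four nearly equal parts. The fourth part is used only in Sect. 4.

1. From the first part, compute the empirical outlyingness $\hat O_j$ and the empirical MADs $\hat\sigma_j(\mathbf u)$. Put $\hat V_j=\operatorname{vol}\{\mathbf x:|\mathbf u'\mathbf x|\le\hat\sigma_j(\mathbf u)\text{ for all }\mathbf u\}$.

2. Transform the second part by $\mathbf x\mapsto\hat O_j(\mathbf x)^d$. Among densities following a pattern with at most $k$ pieces, select $g_j^*$ whose Kolmogorov distance from the resulting empirical distribution is within $1/n$ of the infimum. Only its pattern is retained. For definiteness, take the first suitable step density with rational parameters in a fixed enumeration.

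3. Transform the third part in the same way. Let $\hat g_j$ be the isotonic fit of its empirical distribution under the selected pattern.

Step 2 follows the idea used by Birgé (1997) for an unknown mode, and it is unnecessary when $k=1$. The *isotonic PD classifier* is

$$D_k(\mathbf x)=\arg\max_j\ \pi_j\hat f_j(\mathbf x),\qquad \hat f_j(\mathbf x)=\hat g_j\{\hat O_j(\mathbf x)^d\}/\hat V_j.\tag{2}$$

Ties go to the smallest index, and we set $\hat f_j=0$ if some empirical MAD vanishes.

The performance of $D_k$ depends on how the contours of different classes cross. We measure separation in shape and in location by the affine invariant quantities

$$a_{ij}=1-\frac{\lambda_{\min}(\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma_j)}{\lambda_{\max}(\boldsymbol\Sigma_i^{-1}\boldsymbol\Sigma_j)},\qquad b_{ij}=O_j(\boldsymbol\mu_i).$$

For $a,b\in[0,1]$ and $\gamma>0$, put $p_l=2^{-\gamma l}$ and $\theta_l=\max\{a,b2^{-l}\}$ for $l\ge0$. With the convention $1/0=\infty$, define

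$$\psi_n=\sum_{l=0}^\infty\min\left\{\Big(\frac{p_l}{n\theta_l}\Big)^{1/2},\ \Big(\frac{p_l^2}{n}\Big)^{1/3}\right\}.$$

**Theorem 1** *Suppose that $f_1,\ldots,f_J$ are elliptically symmetric and satisfy the following conditions.*

(C1) *For each $j$, $[0,\infty)$ is a union of at most $k$ intervals on each of which $g_j$ is monotone.*

(C2) *$g_j(v)\le M(1+v)^{-1-\gamma/d}$ for all $v$ and $j$.*

(C3) *$a_{ij}\ge a$ and $\max\{a_{ij},b_{ij}\}\ge b$ for all $i\ne j$.*

*Then*

$$E\Delta(D_k)-\Delta_B\le C(\psi_n+\varepsilon),$$

*where $C$ depends only on $d,J,k,M$ and $\gamma$.*

Unimodal densities satisfy (C1) with $k=1$. Condition (C2) says that $f_j$ is bounded and is $O(\|\mathbf x\|^{-d-\gamma})$. Normal, Cauchy and other $t$ distributions are covered, as are their radial truncations and uniform distributions on ellipsoidal shells. The profiles may differ between classes, and may have jumps and flat parts. Condition (C3) is empty when $a=b=0$.

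Table 1 gives the order of $\psi_n$ for fixed $a$, $b$ and $\gamma$. Its three middle rows follow because the two terms in the minimum cross at $2^l\asymp n^{1/(3+\gamma)}$.

**Table 1** Order of $\psi_n$

| Separation | Tail index | Order |
|---|---|---|
| Shape ($a>0$) | $\gamma>0$ | $n^{-1/2}$ |
| Location ($a=0$, $b>0$) | $\gamma>1$ | $n^{-1/2}$ |
| Location ($a=0$, $b>0$) | $\gamma=1$ | $n^{-1/2}\log n$ |
| Location ($a=0$, $b>0$) | $\gamma<1$ | $n^{-(1+\gamma)/(3+\gamma)}$ |
| None ($a=b=0$) | $\gamma>0$ | $n^{-1/3}$ |

Since $C$ is free of $a$ and $b$, the theorem also describes the transitions between these rows. For example, if $b=0$, then $\psi_n\asymp\min\{(na)^{-1/2},n^{-1/3}\}$ uniformly in $a$.

The gain over $n^{-1/3}$ has a geometric explanation. An error in $\hat f_j$ is constant along an estimated contour of class $j$. It matters only where some other $\pi_if_i$ is close to $\pi_jf_j$. When the two families of contours cross, $f_i$ can stay close to one value along much of a contour only if its profile is nearly flat over a range of radii. Only a limited number of density levels can have this property, and at any single level the isotonic fit causes a loss of order at most $n^{-1/2}$. Lemmas 4 and 5 make this precise.

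## 3 Optimality of the rate

No classifier improves on the order in Theorem 1, even for unimodal populations.

**Theorem 2** *Let $J=2$, $\pi_1=\pi_2$, $n_1=n_2=n$, $a,b\in[0,1/100]$ and $\varepsilon\in[0,1]$. There are $c>0$ and $M_0$, depending only on $d$ and $\gamma$, such that for all $M\ge M_0$,*

$$\inf_D\ \sup\ \{E\Delta(D)-\Delta_B\}\ge c(\psi_n+\varepsilon).$$

*The infimum is over all classifiers based on the training samples. The supremum is over elliptic $F_1,F_2$ satisfying* (C1)–(C3) *with $k=1$, and over all $P_j$ within total variation distance $\varepsilon$ of $F_j$.*

Thus $\psi_n+\varepsilon$ is the minimax rate. In particular, the logarithm in Table 1 for tails of Cauchy type cannot be removed, and the linear dependence on $\varepsilon$ is optimal.

## 4 Adaptive classification

The classifier $D_k$ does not use $M,\gamma,a,b$ or $\varepsilon$. We now let the data choose $k$, and add a kernel rule to handle profiles that violate (C1) or (C2).

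Let $\hat\rho_j$ be a kernel density estimate computed from the depths $\{1+\hat O_j(\mathbf x)\}^{-1}$ of the third part of the $j$th sample. Its bandwidth is $h_j$, and its kernel is any fixed probability density. With $\delta=(1+v^{1/d})^{-1}$, put

$$\hat g_j(v)=\hat\rho_j(\delta)\left|\frac{\partial\delta}{\partial v}\right|=\hat\rho_j(\delta)\,\frac{\delta^{d+1}}{d(1-\delta)^{d-1}}.$$

Let $D_0$ be the corresponding rule (2). This is a split-sample version of the classifier of Dutta and Ghosh (2012), with volumes in place of their cross-validated constant. (The change of variable gives the exponent $d+1$, where their Proposition 1 has $d-3$.)

Let $\hat\Delta(D)$ be the average, with weights $\pi_j$, of the error proportions of $D$ on the fourth parts of the samples. The *adaptive PD classifier* is $D^*=D_{\hat k}$, where $\hat k$ is the smallest minimizer of $\hat\Delta(D_k)+kn^{-1/2}$ over $k\ge0$.

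**Theorem 3** *Suppose that $f_1,\ldots,f_J$ are elliptically symmetric.*

(a) *For every $k,M,\gamma,a,b$ for which* (C1)–(C3) *hold, and for any bandwidths, $E\Delta(D^*)-\Delta_B\le C(\psi_n+\varepsilon)$. Here $C$ depends only on $d,J,k,M$ and $\gamma$.*

(b) *With no further condition on the fixed densities $f_j$, both $E\Delta(D_0)$ and $E\Delta(D^*)$ converge to $\Delta_B$ as $n\to\infty$, provided that $\varepsilon\to0$, $h_j\to0$ and $n_jh_j\to\infty$.*

## 5 Concluding remarks

The classifier $D^*$ is consistent for all elliptic densities and rate optimal over the classes of Theorem 2. When the contours differ in shape, not knowing the profiles does not prevent a root-$n$ rate. Contamination of order $n^{-1/2}$ leaves this rate unchanged.

The rates are proved for the isotonic and the adaptive rules, and we do not claim them for the kernel rule alone. We have not tracked the dependence of the constants on $d$ and $k$. The results also assume exact computation of depths and volumes. The effect of numerical approximation and the small sample performance remain to be studied.

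## Appendix: Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,J,k,M,\gamma$. Each part of a training sample has at least $n/8$ observations. We write $|A|$ for the length of $A\subset\mathbb R$. For a density such as $g$, the capital letter $G$ denotes both its measure and its distribution function.

The procedure is affine equivariant. When studying class $j$, we therefore take $\boldsymbol\mu_j=\mathbf 0$ and $\boldsymbol\Sigma_j=\mathbf I$, scale Lebesgue measure so that the unit ball has volume 1, and drop the index $j$. Thus $f(\mathbf x)=g(\|\mathbf x\|^d)$.

Part (a) of the first lemma is of a familiar type (cf. Zuo 2003; Depersin and Lecué 2021). The other parts allow us to replace the empirical contours by spheres.

**Lemma 1** *Assume* (C2)*. There is a function $\eta>0$ of the first part of the sample, with $E\eta\le C(n^{-1/2}+\varepsilon)$, for which the following statements hold whenever $\eta\le1/16$. Put $Z=\{\|\mathbf x\|\le8\eta\}$, and $T\mathbf x=\hat O(\mathbf x)\mathbf x/\|\mathbf x\|$ for $\mathbf x\notin Z$.*

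(a) *$|\hat O(\mathbf x)-\|\mathbf x\||\le\eta(1+\|\mathbf x\|)$ for all $\mathbf x$, and $|\hat V^{-1}-1|\le C\eta$.*

(b) *$\int\chi\{\hat O(\mathbf x)^d\}\,d\mathbf x\le C\int_0^\infty\chi(v)\,dv$ for every Borel function $\chi\ge0$.*

(c) *$T$ is injective. Its Jacobian satisfies $c\le\mathcal J\le C$ and $|\mathcal J(\mathbf x)-1|\le C\eta(1+\|\mathbf x\|^{-1})$ almost everywhere.*

(d) *Given $\hat O$, the law of $\hat O(\mathbf X)^d$ for $\mathbf X\sim P$ is within total variation distance $\varepsilon+C\zeta$ of $G$, where*

$$\zeta=\int_Zf+\int_{Z^c}|f\circ T-f|+\int_{Z^c}f\,|\mathcal J-1|.$$

*Without* (C2)*, the same statements hold with constants depending on $F$.*

*Proof of Lemma 1* (a) Let $\mathbf X\sim F$, and let $\mathbf U$ be uniform on the unit sphere. Choose $r_0>1$ with $\Pr(|U_1|>1/r_0)=1/4$. Since $\Pr(|X_1|>1)=1/2$, we have $\Pr(\|\mathbf X\|>r_0)\ge1/4$. By (C2), there is $r_1\le C$ with $\Pr(\|\mathbf X\|>r_1)\le1/8$. This is the only use of (C2).

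Thus $\Pr(r_0<\|\mathbf X\|\le r_1)\ge1/8$. The density of $U_1$ is bounded below on compact subsets of $(-1,1)$. Hence every unit projection of $\mathbf X$ has density at least $c$ on $[-1-c,1+c]$.

Let $S$ be the largest discrepancy over half-spaces between $F$ and the empirical distribution of the first part. Half-spaces form a VC class, so $ES\le Cn^{-1/2}+\varepsilon$ (van der Vaart and Wellner 1996). If $t=2S/c$ is sufficiently small, the density bound places every empirical median $\hat m(\mathbf u)$ in $[-t,t]$. It also shows that the empirical mass of $\{|\mathbf u'\mathbf x|\le s\}$ is below $1/2$ at $s=1-t$ and above $1/2$ at $s=1+t$. Hence $|\hat\sigma(\mathbf u)-1|\le2t$.

Take $\eta$ to be a sufficiently large constant multiple of $S$. Then $\eta\le1/16$ implies $|\hat m(\mathbf u)|\le\eta/2$ and $|\hat\sigma(\mathbf u)-1|\le\eta/2$ for all unit $\mathbf u$. This gives (a).

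(b) The function $\hat O$ is a supremum of affine functions whose gradients have norms in $[1/2,2]$. It is therefore convex and Lipschitz, with $\|\nabla\hat O\|\ge1/2$ almost everywhere. The convex set $\{\hat O\le r\}$ has width at most $4r$ in every direction, so its boundary has area at most $Cr^{d-1}$. The coarea formula gives (b).

(c) Fix a unit vector $\mathbf u$ and put $t(s)=\hat O(s\mathbf u)$. For $s>8\eta$, convexity and (a) give

$$1-\eta-\frac{2\eta}s\le\frac{t(s)-t(0)}s\le t'(s)\le\frac{t(2s)-t(s)}s\le1+3\eta+\frac{2\eta}s.$$

So $t$ is positive and strictly increasing on this range. In polar coordinates, $\mathcal J=t'(s)\{t(s)/s\}^{d-1}$, which gives (c).

(d) For a Borel set $A$, a change of variables yields

$$F\{\hat O^d\in A\}\le G(A)+\int_Zf+\int_{Z^c}|f-\mathcal J\,(f\circ T)|\le G(A)+C\zeta.$$

Replacing $F$ by $P$ adds at most $\varepsilon$. □

Put $M_1=2^{1+\gamma/d}M$. Define the integrable envelope

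$$W(\mathbf x)=M_12^{-(d+\gamma)\max(l,0)}\quad\text{for }2^l\le\|\mathbf x\|<2^{l+1},\ l\in\mathbb Z,$$

with $W(\mathbf 0)=M_1$. Under (C2), $f\le W$.

**Lemma 2** *Assume* (C1)*,* (C2) *and $\eta\le1/16$. For every class $i$ and every $\lambda>0$, the function $\varphi=\min\{\lambda f_i,W\}$ satisfies $\int_{Z^c}|\varphi\circ T-\varphi|\le C\eta$. Moreover, $\zeta\le C\eta$.*

*Proof of Lemma 2* For $0<t<M_1$, the set $\{W>t\}$ is a ball of radius $R_t\ge1$. By (C1), $\{\varphi>t\}$ is a union of at most $k$ differences of convex subsets of this ball.

Suppose that exactly one of $\mathbf x$ and $T\mathbf x$ lies in $\{\varphi>t\}$. By Lemma 1(a), $\|\mathbf x\|\le2R_t$ and $\|T\mathbf x-\mathbf x\|\le3\eta R_t$. Thus $\mathbf x$ is within $3\eta R_t$ of the boundary of one of these $2k$ convex sets. Such points have total volume at most $C\eta R_t^d$. Integration over $t$ gives the bound $C\eta\int W\le C\eta$.

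Taking $i=j$ and $\lambda=1$ bounds the middle term of $\zeta$. Its first term is at most $C\eta^d$. Its last term is at most $C\eta$ by Lemma 1(c), because $d\ge2$ implies $\int f(\mathbf x)\|\mathbf x\|^{-1}d\mathbf x\le C$. □

**Lemma 3** *Fix a pattern with at most $k$ pieces.*

(a) *For finite measures $G_1,G_2$, we have $\|\Pi G_1-\Pi G_2\|_1\le|G_1-G_2|((0,\infty))$.*

(b) *Let $g$ satisfy* (C1) *and* (C2)*, and let $g^*$ be a density following the pattern. There is a sub-probability density $g^\dagger$ following the pattern such that*

$$g^\dagger(v)\le M_1(1+v)^{-1-\gamma/d},\qquad\|g^\dagger-g\|_1\le C\|G-G^*\|_\infty.$$

*Proof of Lemma 3* (a) We use the argument of Crandall and Tartar (1980). The map $\Pi$ preserves order by (1), and it preserves the mass of each piece. Hence

$$\int(\Pi G_1-\Pi G_2)_+\le\int\{\Pi(G_1\vee G_2)-\Pi G_2\}\le(G_1-G_2)_+((0,\infty)).$$

Interchange $G_1$ and $G_2$, and add the two bounds.

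(b) Put $\kappa=\|G-G^*\|_\infty$ and $g^\circ=\Pi G$. Consider a nonincreasing piece; the other case is symmetric. There, $G^*+\kappa$ is a concave majorant of $G$, so $G\le G^\circ\le G+2\kappa$. We have $g^\circ=g$ almost everywhere on $\{G^\circ=G\}$. On each component of $\{G^\circ>G\}$, the function $G^\circ$ agrees with an affine function $\ell$, and $G\le\ell$ throughout the piece.

Suppose that a component is bounded, and that its closure is interior both to the piece and to a monotonicity interval of $g$. Then $G=\ell$ at its end points. If $G$ is concave on that interval, then $G\ge\ell$ on the component, a contradiction. If $G$ is convex, then $G-\ell$ is convex, nonpositive and zero at an interior point. It therefore vanishes, again a contradiction.

Consequently, there are at most $Ck$ components over all pieces. Each splits into at most $2k$ intervals on which $g-g^\circ$ does not change sign. Each such interval contributes at most $2\kappa$ to $\|g-g^\circ\|_1$. Thus $\|g-g^\circ\|_1\le C\kappa$.

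It remains to truncate $g^\circ$. Write $e(v)=M(1+v)^{-1-\gamma/d}$. On a nonincreasing piece, take $g^\dagger=\min\{g^\circ,e\}$, which is no farther from $g$. On a nondecreasing piece $(s,t)$, take $g^\dagger=\min\{g^\circ,e(t/2)\}$. The mass removed is at most twice the mass removed from the right half of the piece, where $g\le e(t/2)$. So it is at most $2\int_s^t|g^\circ-g|$. Finally, $e(t/2)\le2^{1+\gamma/d}e(v)$ for $v<t$. □

Write $\Lambda(e,z)=(4e-z)_+$. This function is Lipschitz in both arguments and nonincreasing in $z$. Part (a) of the next lemma is a local form of the cube-root bound of Birgé (1989). Part (b) is the source of the faster rate.

**Lemma 4** *Let $g$ be a sub-probability density following a pattern, with any remaining mass placed outside $(0,\infty)$. Let $\tilde g=\Pi G_m$, where $G_m$ is the empirical distribution of $m$ independent observations from $G$. Let $I$ be an interval of length $w\in(0,\infty)$ within one piece, and suppose that $g\le H$ on $I$.*

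(a) *We have $E\int_I|\tilde g-g|\le C(Hw/m)^{1/2}+C(H^2w^2/m)^{1/3}$.*

(b) *Let $(Y_v)_{v\in I}$ be a jointly measurable real process independent of the sample. Suppose that, for some probability measure $\nu$,*

$$\Pr(Y_v\in A)\le K\nu(A)^{1/2}\quad\text{for all }v\in I\text{ and all Borel sets }A.$$

*Then*

$$E\int_I\Lambda\big(|\tilde g(v)-g(v)|,\,|g(v)-Y_v|\big)\,dv\le CK(Hw/m)^{1/2}.$$

*The constants are absolute.*

*Proof of Lemma 4* By reflection, we may assume that the piece is nonincreasing.

*Step 1: a maximal inequality.* Consider intervals $A_t$ of length $t$, extending in one direction from a fixed point, on which the sampling density is at most $H$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds the mean squared Kolmogorov error of $N$ observations by $1/N$. Conditioning on the number of observations in $A_x$, we obtain

$$E\sup_{t\le x}|(G_m-G)(A_t)|^2\le4Hx/m.$$

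Apply Chebyshev's inequality on each range $2^sx\le t\le2^{s+1}x$, $s\ge0$, and sum. This gives

$$\Pr\{|(G_m-G)(A_t)|>\delta t\text{ for some }t\ge x\}\le\frac{16H}{m\delta^2x}.\tag{3}$$

*Step 2: errors within a range of density levels.* Let $(u,u')\subset I$ be an interval on which the infimum $g_-$ and the supremum $g_+$ of $g$ differ by at most $\delta$. Fix $v\in(u,u')$.

If $\tilde g(v)>g(v)+2\delta$, then (1) gives $t>v$ with $G_m((u,t))>(g_++\delta)(t-u)$. Within the piece, $g\le g_+\le H$ to the right of $u$. So (3) applies with $x=v-u$.

If $\tilde g(v)<g(v)-2\delta$, then (1) gives $s<v$ with $G_m((s,u'))<(g_--\delta)(u'-s)$. Within the piece, $g\ge g_-$ to the left of $u'$. Retain an observation at a point $y$ of that region with probability $g_-/g(y)$. This can only reduce the counts, and it makes the density equal to $g_-\le H$. So (3) applies with $x=u'-v$.

We conclude that

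$$\Pr\{|\tilde g(v)-g(v)|>2\delta\}\le\min\left\{1,\frac{32H}{m\delta^2\min(v-u,u'-v)}\right\}.$$

The right side is at most its own $3/4$th power. Its integral over $(u,u')$ is therefore at most

$$C\min\{u'-u,\ (H/(m\delta^2))^{3/4}(u'-u)^{1/4}\}.$$

For a bounded interval $Q$ of density levels, define

$$\mu(Q)=|\{v\in I:g(v)\in Q\}|,\qquad \mathcal E_Q=\{v\in I:g(v)\in Q,\ |\tilde g(v)-g(v)|>|Q|/24\}.$$

Divide $Q$ into 48 intervals of length $\delta=|Q|/48$. Their inverse images under $g$ are intervals, so

$$E|\mathcal E_Q|\le C\min\left\{\mu(Q),\ \Big(\frac{H}{m|Q|^2}\Big)^{3/4}\mu(Q)^{1/4}\right\}.\tag{4}$$

*Step 3: proof of* (b). We use the shifted dyadic grids familiar from harmonic analysis,

$$\mathcal D_\tau=\{2^s([0,1)+i+(-1)^s\tau/3):s,i\in\mathbb Z\},\qquad\tau=0,1.$$

Each grid is nested. Two points at distance less than $2^s/3$ lie in a common interval of length $2^s$ from one of the grids. Sums over $Q$ below run over both grids.

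Put $e=|\tilde g(v)-g(v)|$. If the integrand in (b) is positive, then $|g(v)-Y_v|<4e$. Choose $s$ with $12e\le2^s<24e$. Some grid interval $Q$ of length $2^s$ contains both $g(v)$ and $Y_v$. For this interval, $v\in\mathcal E_Q$, and the integrand is at most $|Q|$. By independence, the expectation in (b) is at most

$$K\sum_Q|Q|\;E|\mathcal E_Q|\;\nu(Q)^{1/2}.\tag{5}$$

Let $\omega=\mu/w+\nu$, a measure of total mass 2, and put $z_Q=|Q|\{mw\,\omega(Q)/H\}^{1/2}$. Intervals with $\omega(Q)=0$ contribute nothing and are omitted. Substitute $\mu(Q)\le w\omega(Q)$ and $\nu(Q)\le\omega(Q)$ in (4) and (5). This bounds (5) by

$$CK(Hw/m)^{1/2}\sum_Q\omega(Q)\min\{z_Q,z_Q^{-1/2}\}.$$

Passing from an interval to its parent at least doubles $z_Q$. Hence $\sum_{Q\ni y}\min\{z_Q,z_Q^{-1/2}\}\le C$ for every $y$. Integrating this inequality with respect to $\omega$ proves (b).

*Step 4: proof of* (a). The same choice of $s$ gives $\int_I|\tilde g-g|\le\sum_Q|Q|\,|\mathcal E_Q|$. In each grid, at most $2+1/x$ intervals of length $Hx$ meet $[0,H]$. Put $L=mHw$. By (4) and Hölder's inequality, their expected contribution is at most

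$$CHw\,x\left[\min\{1,(Lx^2)^{-3/4}\}+\min\{1,(Lx^3)^{-3/4}\}\right].$$

Summing over $x=2^s/H$, $s\in\mathbb Z$, gives $CHw(L^{-1/2}+L^{-1/3})$. □

We next verify the hypothesis of Lemma 4(b). Its exponent $1/2$ is the one in the inequality of Carbery and Wright (2001) for quadratics under log-concave measures. That inequality does not apply on a circle, where an ellipse can have contact of order four. The following lemma isolates the single radius at which such degeneracy is possible.

**Lemma 5** *Let $0\le\alpha\le\alpha_0\le1$, $\boldsymbol\beta\in\mathbb R^2$ and*

$$q(r,t)=q_0+\alpha_0r^2+\alpha r^2\cos2t+r(\beta_1\cos t+\beta_2\sin t).$$

*Let $\Theta$ be uniform on $[0,2\pi)$. Fix $R>0$, and suppose that $\vartheta=\min\{1,\alpha+\|\boldsymbol\beta\|/R\}>0$. Apart from at most one point, $[R,2R)$ is a countable disjoint union of intervals $I_s$, with probability measures $\nu_s$ and numbers $K_s$ such that*

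$$\Pr\{q(r,\Theta)\in A\}\le K_s\nu_s(A)^{1/2}\quad\text{for all }r\in I_s\text{ and all Borel sets }A,$$

*and $\sum_sK_s(|I_s|/R)^{1/2}\le C\vartheta^{-1/2}$.*

*Proof of Lemma 5* Dots denote derivatives in $t$. Put $\sigma=\alpha R^2+\|\boldsymbol\beta\|R$, so that $R^2+\sigma\le2\sigma/\vartheta$. Direct differentiation gives

$$-\dot q\sin t-\ddot q\cos t=r\beta_1+4\alpha r^2\cos^3t,\qquad \dot q\cos t-\ddot q\sin t=r\beta_2-4\alpha r^2\sin^3t.$$

Let $\kappa=(\dot q^2+\ddot q^2)^{1/2}$ and $\beta_*=(|\beta_1|^{2/3}+|\beta_2|^{2/3})^{3/2}\ge\|\boldsymbol\beta\|$. Apply $\big||x|^{2/3}-|y|^{2/3}\big|\le|x-y|^{2/3}$ to both identities and add. This yields

$$2\kappa^{2/3}\ge r^{2/3}\,|\beta_*^{2/3}-(4\alpha r)^{2/3}|.$$

By the mean value theorem, for $r\in[R,2R)$ and all $t$,

$$\kappa\ge c\sigma\xi(r)^{3/2},\qquad\text{where }\ \xi(r)=\frac{|\beta_*-4\alpha r|}{\beta_*+4\alpha r}.$$

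The function $\xi$ has at most one zero. For $x=1,1/2,1/4,\ldots$, the set $\{r\in[R,2R):x/2<\xi(r)\le x\}$ consists of at most two intervals, each of length at most $8xR$. These are the intervals $I_s$.

Fix one of them, say $I$, and a point $r_0\in I$. On $I$ we have $\kappa\ge\kappa_0:=c\sigma x^{3/2}$, and

$$|q(r,t)-q(r_0,t)|\le Cx\sigma/\vartheta,\qquad|\dot q(r,t)-\dot q(r_0,t)|\le Cx\sigma.\tag{6}$$

Thus all values $q(r,t)$ with $r\in I$ lie in an interval $N_1$ of length $C\sigma/\vartheta$.

Put $\lambda=\sigma x^{3/4}$. If $r\in I$ and $|\dot q(r,t)|\le\lambda$, then $|\dot q(r_0,t)|\le C\lambda$. The latter condition defines at most eight arcs, whose images under $q(r_0,\cdot)$ have total length at most $C\lambda$. By (6), all values $q(r,t)$ with $r\in I$ and $|\dot q(r,t)|\le\lambda$ lie in a Borel set $N_2$ of length $C\sigma x^{3/4}/\vartheta$.

Now fix $r\in I$. Both $q(r,\cdot)$ and $\dot q(r,\cdot)$ are nonconstant trigonometric polynomials of degree at most two. So each takes any value at most four times. A change of variable gives

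$$\Pr(q\in A,\ |\dot q|>\lambda)\le\min\{1,C|A\cap N_1|/\lambda\}\le C(|A\cap N_1|/\lambda)^{1/2}.$$

If $|\dot q|\le u\le\kappa_0/2$, then $|\ddot q|\ge\kappa_0/2$. Therefore $\Pr(|\dot q|\le u)\le Cu/\kappa_0$, and this bound is trivial for larger $u$. It follows that

$$\Pr(q\in A\cap N_2)\le C\inf_{u>0}\left\{\frac{|A\cap N_2|}u+\frac u{\kappa_0}\right\}\le C(|A\cap N_2|/\kappa_0)^{1/2}.$$

Take $\nu_s$ to be the average of the uniform distributions on $N_1$ and $N_2$. Both $|N_1|/\lambda$ and $|N_2|/\kappa_0$ are at most $Cx^{-3/4}/\vartheta$. Hence we may take $K_s=Cx^{-3/8}\vartheta^{-1/2}$. Then $K_s(|I_s|/R)^{1/2}\le Cx^{1/8}\vartheta^{-1/2}$, which is summable over dyadic $x$. □

To use Lemma 5 in $\mathbb R^d$, fix $i\ne j$. Let $\mathbf B$ be the multiple of $\boldsymbol\Sigma_i^{-1}$ with largest eigenvalue 1, so that its smallest eigenvalue is $1-a_{ij}$. Put $q(\mathbf y)=(\mathbf y-\boldsymbol\mu_i)'\mathbf B(\mathbf y-\boldsymbol\mu_i)$. In suitable polar coordinates, the restriction of $q$ to a plane $\mathcal L$ through the origin has the form in Lemma 5. Here $\alpha$ is half the eigenvalue gap of the restricted quadratic form, and $\boldsymbol\beta$ is the projection of $-2\mathbf B\boldsymbol\mu_i$. Denote the corresponding $\vartheta$ by $\vartheta_{\mathcal L}(R)$.

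**Lemma 6** *If $\mathcal L$ is uniformly distributed and* (C3) *holds, then*

$$E\,\vartheta_{\mathcal L}(R)^{-1/2}\le C\max\{a,\ b/\max(R,1)\}^{-1/2}.$$

*Proof of Lemma 6* Let $\mathcal L$ be spanned by a uniformly distributed orthonormal pair $(\mathbf U,\mathbf V)$. Then $\alpha\ge|\mathbf V'\mathbf B\mathbf U|$ and $\|\boldsymbol\beta\|\ge2|\mathbf U'\mathbf B\boldsymbol\mu_i|$. Writing a uniform unit vector as a normalized Gaussian vector shows that $E|U_1|^{-1/2}$ and $E|U_1U_d|^{-1/2}$ are finite. Hence

$$E\|\boldsymbol\beta\|^{-1/2}\le C\|\mathbf B\boldsymbol\mu_i\|^{-1/2}\le C\{(1-a_{ij})b_{ij}\}^{-1/2}.$$

Given $\mathbf U$, the vector $\mathbf V$ is uniform on the unit sphere of $\mathbf U^\perp$. So $E(\alpha^{-1/2}\mid\mathbf U)\le C\|\mathbf B\mathbf U-(\mathbf U'\mathbf B\mathbf U)\mathbf U\|^{-1/2}$. In an eigenbasis of $\mathbf B$, with ordered eigenvalues $\lambda_s$,

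$$\|\mathbf B\mathbf U-(\mathbf U'\mathbf B\mathbf U)\mathbf U\|^2=\sum_{s<t}(\lambda_s-\lambda_t)^2U_s^2U_t^2\ge a_{ij}^2U_1^2U_d^2.$$

Thus $E\alpha^{-1/2}\le Ca_{ij}^{-1/2}$. Combining the two bounds,

$$E\,\vartheta_{\mathcal L}(R)^{-1/2}\le1+C\max\{a_{ij},(1-a_{ij})b_{ij}/R\}^{-1/2}.$$

By (C3), the maximum is at least $\frac12\max\{a,b/\max(R,1)\}$. To see this, consider $a_{ij}\ge1/2$ and $a_{ij}<1/2$ separately. □

*Proof of Theorem 1* Suppose that $D_k(\mathbf x)=j$, while the Bayes rule chooses $i\neq j$. The loss $z=\pi_if_i-\pi_jf_j$ at $\mathbf x$ is at most $e_i+e_j$, where $e_j=\pi_j|\hat f_j-f_j|$. One of $e_i,e_j$ is at least $z/2$, so $z\le\Lambda(e_i,z)+\Lambda(e_j,z)$. Summing over ordered pairs gives

$$\Delta(D_k)-\Delta_B\le\sum_{i\ne j}\pi_jL_{ij},\qquad L_{ij}=\int\Lambda\big(|\hat f_j-f_j|,\ |f_j-\pi_if_i/\pi_j|\big).$$

The probability that $\eta>1/16$ for some class is at most $C(n^{-1/2}+\varepsilon)$. Also $\psi_n\ge n^{-1/2}$. It therefore suffices to bound the expectation of each $L_{ij}$ on the event that $\eta\le1/16$ for class $j$. We work on this event, drop the index $j$, and write $E'$ for expectation given the first two parts of the $j$th sample.

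*Step 1: a sample that follows the selected pattern.* By Lemmas 1(d) and 2, the law of a transformed observation is within total variation distance $\varepsilon+C\eta$ of $G$. Let $\bar G$ be the empirical distribution of the transformed second part. Since $g$ competes in the selection of $g^*$, we have $\|G^*-G\|_\infty\le2\|\bar G-G\|_\infty+1/n$.

Take $g^\dagger$ from Lemma 3(b), and put

$$\varrho=\varepsilon+\eta+\|g^\dagger-g\|_1+n^{-1}.$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives

$$E[\varrho\,;\ \eta\le1/16]\le C(n^{-1/2}+\varepsilon).\tag{7}$$

Given the first two parts, couple each transformed observation of the third part with an observation from $G^\dagger$. The pairs can be taken independent, with probability of disagreement at most $C\varrho$. Let $\tilde g$ be the isotonic fit of the new sample. Lemma 3(a) gives $E'\|\hat g-\tilde g\|_1\le C\varrho$. Since $\int\hat g\le1$, Lemma 1(a, b) then gives

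$$E'\int|\hat f-\tilde g(\hat O^d)|\le C\varrho.\tag{8}$$

*Step 2: replacing the empirical contours by spheres.* Put $\varphi=\min\{\pi_if_i/\pi_j,W\}$. Since $f\le W$, we have $|f-\varphi|\le|f-\pi_if_i/\pi_j|$. By (8),

$$E'L_{ij}\le C\varrho+E'\int\Lambda\big(|\tilde g(\hat O^d)-f|,\ |f-\varphi|\big).$$

On $Z$, we have $\hat O^d\le v_0:=(10\eta)^d$. By Lemmas 1(b) and 4(a), the expected integral over $Z$ is at most

$$C\eta+CE'\int_0^{v_0}\tilde g\le C\eta+C\{v_0+(v_0/n)^{1/2}+(v_0^2/n)^{1/3}\}\le C\varrho.$$

On $Z^c$, replace $f$ and $\varphi$ by $f\circ T$ and $\varphi\circ T$. By Lemma 2, this costs at most $C\eta$. Since $\hat O(\mathbf x)=\|T\mathbf x\|$, the integrand is now a function of $\mathbf y=T\mathbf x$. Change variables using $\mathcal J\ge c$, and then replace $g$ by $g^\dagger$ at a cost of at most $C\varrho$. We obtain

$$E'L_{ij}\le C\varrho+C\sum_{l\in\mathbb Z}S_l,\tag{9}$$

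where, with $\mathbf U$ uniform on the unit sphere and independent of all samples,

$$S_l=E'\int_{2^{dl}}^{2^{d(l+1)}}\Lambda\big(|\tilde g(v)-g^\dagger(v)|,\ |g^\dagger(v)-\varphi(v^{1/d}\mathbf U)|\big)\,dv.$$

*Step 3: summing over shells.* For $l<0$, set $p_l=2^{dl}$ and $\theta_l=\theta_0$. On the range of integration of $S_l$, we have $g^\dagger\le H_l:=M_1p_l2^{-dl}$. Applying Lemma 4(a) on each of the at most $k$ pieces gives

$$S_l\le C(p_l/n)^{1/2}+C(p_l^2/n)^{1/3}.\tag{10}$$

Suppose next that $\theta_l>0$. Generate $\mathbf U$ by choosing a uniform plane $\mathcal L$ and then a uniform angle in it. Given $\mathcal L$, apply Lemma 5 with $R=2^l$. The envelope $W$ is constant on this shell, so $\varphi$ is a Borel function of $q$ there. Thus $Y_v=\varphi(v^{1/d}\mathbf U)$ satisfies the hypothesis of Lemma 4(b) for $v^{1/d}\in I_s$, with the constant $K_s$ and the image of $\nu_s$ under that function.

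This range of $v$ has length at most $C2^{dl}|I_s|/R$ and meets at most $k$ pieces. Its contribution to $S_l$, given $\mathcal L$, is therefore at most $CK_s(|I_s|/R)^{1/2}(p_l/n)^{1/2}$. Sum over $s$ using Lemma 5, and average over $\mathcal L$ using Lemma 6. This gives

$$S_l\le C\{p_l/(n\theta_l)\}^{1/2}.\tag{11}$$

By (10) and (11),

$$S_l\le C(p_l/n)^{1/2}+C\min\big[\{p_l/(n\theta_l)\}^{1/2},\ (p_l^2/n)^{1/3}\big].$$

The first terms sum to at most $Cn^{-1/2}$. For $l<0$, the minimum is at most $2^{dl/2}$ times its value at $l=0$. Hence $\sum_lS_l\le C\psi_n$. Together with (7) and (9), this proves the theorem. □

*Proof of Theorem 2* Constants here depend only on $d$ and $\gamma$.

*Construction.* Take integers $N_l$ with $1\le N_l\le1/(100\theta_l)$ for $l\ge0$. Divide the shell $2^l\le\|\mathbf x\|<2^{l+1}$ into $2N_l$ rings of equal radial width. Each ring has volume of order $2^{dl}/N_l$. On the $s$th ring, counted outwards, set

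$$f_0(\mathbf x)=c_12^{-(d+\gamma)l}\{1-s/(4N_l)\}.$$

Choose $c_1$ so that $c_12^d\sum_{l\ge0}p_l=1/2$. On the unit ball, give $f_0$ the constant value in $[1/2,1]$ that makes it a density.

Group the rings of shell $l$ into $N_l$ consecutive pairs, and attach a sign to each pair. According to this sign, move a mass $t_l$ uniformly from the inner ring to the outer ring, or in the opposite direction. Call the resulting density $f_1$. Suppose that

$$t_l\le c_2p_l/N_l^2\tag{12}$$

for a sufficiently small $c_2$. Then each height changes by at most $c_12^{-(d+\gamma)l}/(8N_l)$. So $f_1$ is radially nonincreasing and lies between $f_0/2$ and $2f_0$.

For all choices of signs, take

$$f_2(\mathbf x)=f_0\{\mathbf A(\mathbf x-\boldsymbol\mu_2)\},\qquad\mathbf A=\operatorname{diag}(e^a,e^{-a},1,\ldots,1),\qquad\boldsymbol\mu_2=(b,0,\ldots,0)'.$$

Both $f_0$ and $f_1$ put mass at least $1/2$ on the unit ball, and both are at most $C(1+\|\mathbf x\|)^{-d-\gamma}$. The MADs of their unit projections therefore lie in $[c,1]$. This gives (C2) for a suitable $M_0$, and also $b_{12},b_{21}\ge b$. Since $a_{12}=a_{21}=1-e^{-4a}\ge a$, all three conditions hold.

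On shell $l$,

$$\big|\,\|\mathbf A(\mathbf x-\boldsymbol\mu_2)\|-\|\mathbf x\|\,\big|\le(e^a-1)2^{l+1}+e^ab\le4\cdot2^l\theta_l.$$

This is less than a quarter of the width of a ring. So $f_2=f_0$ on the middle half of each ring, which holds at least a constant fraction of its volume. There, the Bayes decision is determined by the sign of the pair. Consequently, if a classifier disagrees with the Bayes rule on a fraction $x$ of the middle half of an inner ring, that region contributes at least $ct_lx$ to its excess risk.

*The term $\psi_n$.* Let $P_j=F_j$. When $np_l\ge1$, choose

$$N_l=\left\lfloor\min\{(np_l)^{1/3},1/(100\theta_l)\}\right\rfloor,\qquad t_l=c_2\{p_l/(nN_l)\}^{1/2}.$$

Otherwise, take $N_l=1$ and $t_l=0$. Condition (12) holds because $N_l^3\le np_l$ whenever $t_l>0$.

Two versions of $f_1$ that differ in one sign have chi-square divergence at most $Ct_l^2N_l/p_l\le Cc_2^2/n$. For small $c_2$, the corresponding laws of the training data are within total variation distance $1/2$. Any test between them then has error probabilities summing to at least $1/2$. Apply this to the decision at each point of the middle halves, and average over all signs, as in Assouad's lemma (see Tsybakov 2009). The average excess risk is at least

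$$c\sum_lN_lt_l\ge c\sum_{l:\,np_l\ge1}\min\big[\{p_l/(n\theta_l)\}^{1/2},\ (p_l^2/n)^{1/3}\big].$$

The omitted terms of $\psi_n$ sum to at most $C/n$, while the term $l=0$ is at least $n^{-1/2}$. The lower bound is therefore at least $c\psi_n$.

*The term $\varepsilon$.* Take all $N_l=1$, $t_0=c_2\varepsilon$, and $t_l=0$ for $l\ge1$. The two versions of $F_1$ are at total variation distance $2t_0\le\varepsilon$. Hence the same $P_1$ is admissible for both. The training data then have the same law in the two problems, and the two expected excess risks sum to at least $c\varepsilon$.

The larger of the two lower bounds is at least $c(\psi_n+\varepsilon)$. □

*Proof of Theorem 3* Put $\Delta_P(D)=\sum_j\pi_jP_j\{D\ne j\}$, so that $|\Delta_P(D)-\Delta(D)|\le\varepsilon$. Given the first three parts, $\hat\Delta(D_k)$ is unbiased for $\Delta_P(D_k)$. Hoeffding's inequality gives $\Pr\{\Delta_P(D_k)-\hat\Delta(D_k)>t\}\le e^{-nt^2/4}$. Hence

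$$E\sup_{k\ge0}\{\Delta_P(D_k)-\hat\Delta(D_k)-kn^{-1/2}\}_+\le\sum_{k\ge0}\int_{k/\sqrt n}^\infty e^{-nt^2/4}\,dt\le Cn^{-1/2},$$

with $C$ absolute. By the definition of $\hat k$, for every $k\ge0$,

$$E\Delta(D^*)\le E\Delta(D_k)+2\varepsilon+(k+C)n^{-1/2}.$$

Part (a) now follows from Theorem 1.

For (b), it suffices to treat $D_0$. Constants may now depend on the $F_j$. Fix a class. By Lemma 1, $\eta\to0$ in probability, so we may restrict attention to $\eta\le1/16$.

We claim that $\zeta$ is bounded by a deterministic function of $\eta$ that tends to zero with $\eta$. For its first and last terms, this follows from Lemma 1(c) and dominated convergence. For the middle term, let $f_c$ be continuous with compact support. Since $\mathcal J\ge c$,

$$\int_{Z^c}|f\circ T-f|\le C\|f-f_c\|_1+\int_{Z^c}|f_c\circ T-f_c|.$$

By Lemma 1(a), the last integral tends to zero with $\eta$, uniformly over the possible maps $T$. Since $\|f-f_c\|_1$ can be made arbitrarily small, the claim follows.

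Let $\rho$ be the density of the population depth. For an independent sample of size $m$ from any density, the expected $L_1$ error of a kernel estimate tends to zero when $h\to0$ and $mh\to\infty$ (Devroye 1983). By Lemma 1(d), we can couple the empirical depths of the third part with a sample from $\rho$. This gives

$$E'\|\hat g-g\|_1\le E'\|\hat\rho-\rho\|_1\le2(\varepsilon+C\zeta)+o(1).$$

By Lemma 1(a, b),

$$\|\hat f-f\|_1\le C\left\{\|\hat g-g\|_1+\eta+\zeta+\int_0^{(10\eta)^d}g\right\},$$

which tends to zero in probability. Finally, $0\le\Delta(D_0)-\Delta_B\le\min\{1,\sum_j\pi_j\|\hat f_j-f_j\|_1\}$. Bounded convergence completes the proof. □
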